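# Prediction Bands at the Zeros of a Varying Coefficient for Sparse Noisy Longitudinal Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a varying coefficient model with sparse, noisy Gaussian predictors, the usual pointwise band for a new subject's mean response has width proportional to the size of the estimated slope. We ask what a band can achieve when the slope function has a simple zero. We consider bands obtained by applying a fixed rule to asymptotically normal and unbiased coefficient estimators, with coverage conditional on the subject's observations. With one longitudinal predictor, the usual band undercovers near the zero by an amount that does not vanish as the sample grows. We give a likelihood-type band that is asymptotically valid uniformly in time, for any number of predictors. For one longitudinal predictor, its length attains a second-order lower bound in the limiting Gaussian problem. We then ask whether coverage can converge to the nominal level uniformly in time. This is impossible if the rule's endpoints have all their exponential moments, but a randomized rule with exponential tails achieves it. A version of the impossibility result holds for arbitrary procedures, even in a model with a single unknown parameter.

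**Key words and phrases:** Analytic continuation, functional data analysis, measurement error, prediction interval, similar region, sparse design.

## 1. Introduction

Varying coefficient models (Hastie and Tibshirani (1993)) allow the effect of a predictor to change over time. Building on Yao, Müller, and Wang (2005a,b) and Şentürk and Müller (2010), Şentürk and Nguyen (2011) fit such models when each subject has a few irregular visits and the longitudinal predictors are measured with error. They also give a pointwise band for the mean response trajectory of a new subject.

The target of this band is latent and contains no residual noise. Its conditional variance is a quadratic form in the slope vector $\beta(t)$. Where $\beta(t)\ne0$, this variance eventually dominates the estimation error, and plugging in estimates is justified. Where $\beta(t)=0$, only estimation error remains. This case matters because an effect that changes sign or wears off is a main reason to let a coefficient vary. It also occurs in the coverage study of Şentürk and Nguyen. They report a boundary effect in the coverage, and the slope in that study vanishes at both boundaries.

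Earlier work on functional prediction does not, to our knowledge, address this situation. Goldsmith, Greven, and Crainiceanu (2013) widen principal component bands by the law of total variance. Gajardo, Dai, and Müller (2021) prove consistency of predictive distributions under sparse designs. For regular parametric models, Cox (1975) and Barndorff-Nielsen and Cox (1996) correct plug-in limits by expansions in which estimation error is small relative to the predictive spread. Near a zero of $\beta$ the two are of the same order.

We obtain three kinds of results. First, with one longitudinal predictor, the plug-in band undercovers near a simple zero. So does its total variance correction at all customary levels. Second, a band based on a joint likelihood ellipsoid is valid uniformly in time with the critical value for *one* degree of freedom, whatever the number of predictors. Likelihood-based prediction is well established (Bjørnstad (1990); Tian, Nordman, and Meeker (2021)). Our contribution is a coverage inequality that holds at every signal strength, with a matching second-order bound on length for one predictor.

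Third, we show that exponential tails are the threshold for exact calibration. The closest precedents concern similar tests. Linnik (1968) used analytic continuation to rule out regular similar tests in the Behrens–Fisher problem. Wijsman (1958) constructed similar tests with differential operators. Van Garderen and van Giersbergen (2021) studied similar tests for a vanishing product of normal means. We borrow the general methods of Linnik and Wijsman. The additional work lies in replacing regularity by a tail condition, and in making the differential construction produce a bounded interval of nearly the usual width.

Section 2 treats the plug-in band and the proposed band, and Section 3 treats exact calibration. Section 4 applies the results to the design of Şentürk and Nguyen, and Section 5 discusses their scope. Constructions, assumptions, and proofs are in the Appendix.

## 2. Prediction Bands in Multiple Varying Coefficient Models

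### 2.1. Sparse data and the limiting problem

Let $X(t)$ contain $p$ longitudinal predictors and $Z$ contain $q$ time-invariant ones. With $W(t)=(1,X(t)^{\rm T},Z^{\rm T})^{\rm T}$ and $\theta=(\beta_0,\beta^{\rm T},\alpha^{\rm T})^{\rm T}$, the model is
$$E\{Y(t)\mid W(t)\}=\theta(t)^{\rm T}W(t),\qquad t\in[0,T].\tag{2.1}$$
For subjects $i=1,\dots,n$ we observe $Z_i$ and, at random times $T_{ij}$, $j\le N_i$, the values $X_{ij}=X_i(T_{ij})+\varepsilon_{ij}$ and $Y_{ij}=Y_i(T_{ij})+\epsilon_{ij}$.

An independent new subject supplies $Z^*$ and finitely many noisy values of $X^*$. We condition on these observations and their times throughout. Under Assumptions (A) in the Appendix, $X^*(t)$ is then $N(\tilde x_t,\Omega_t)$, with $\Omega_t$ positive definite. Put $w_t=(1,\tilde x_t^{\rm T},Z^{*{\rm T}})^{\rm T}$ and $m(t)=\theta(t)^{\rm T}w_t$. The target is
$$\tau(t)=\theta(t)^{\rm T}W^*(t)=m(t)+\beta(t)^{\rm T}\xi,\qquad \xi\sim N(0,\Omega_t).$$

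We allow any estimators, built from the sample and the new subject's observations, that satisfy the following condition.

**(E)** There are $r_n\to0$ and a continuous, positive definite $S_t$ such that, whenever $t_n\to t$,
$$r_n^{-1}\{\hat\theta(t_n)-\theta(t_n)\}\xrightarrow{D}N(0,S_t),\qquad (\hat S_{t_n},\hat x_{t_n},\hat\Omega_{t_n})\xrightarrow{P}(S_t,\tilde x_t,\Omega_t).$$

Appendix A.1 gives estimators that satisfy (E), at rates arbitrarily close to $n^{-2/5}$.

Let $\Sigma_t$ be the covariance matrix of $(w_t^{\rm T}\vartheta,\vartheta_\beta)$, where $\vartheta\sim N(0,S_t)$ and $\vartheta_\beta$ is its slope block. This matrix is positive definite, and we denote its diagonal blocks by $\Sigma_{00}$ and $\Sigma_{11}$. Define $\hat w_t$, $\hat m(t)$, and $\hat\Sigma_t$ by substitution.

A *rule* is a pair of real functions $\ell\le u$ of $(B,\Sigma,\Omega,\upsilon)$ that are continuous in $(B,\Sigma,\Omega)$. Here $B\in\mathbb R^p$, and $\upsilon$ is an optional independent randomizer with a fixed law. The rule defines the band
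$$\hat m(t)+r_n[\ell,u],\qquad\text{with }\ell,u\text{ evaluated at }(\hat\beta(t)/r_n,\hat\Sigma_t,\hat\Omega_t,\upsilon).\tag{2.2}$$
Write $\Pi_n(t)$ for the probability that (2.2) contains $\tau(t)$.

When $t_n\to t$ and $\beta(t_n)/r_n\to b$, Lemma 1 in the Appendix shows that $\Pi_n(t_n)$ tends to
$$\pi(b)=P\{e_0+\ell(b+e_1)\le b^{\rm T}\xi\le e_0+u(b+e_1)\},\tag{2.3}$$
where $(e_0,e_1)\sim N(0,\Sigma)$ and $\xi\sim N(0,\Omega)$ are independent, and $(\Sigma,\Omega)=(\Sigma_t,\Omega_t)$. Thus the *limiting problem* is to predict $m+b^{\rm T}\xi$ from $(M,B)\sim N\{(m,b),\Sigma\}$, with $\Sigma$ and $\Omega$ known.

We denote the nominal coverage by $\gamma\in(0,1)$ and the standard normal density and distribution function by $\phi$ and $\Phi$. Set $z=\Phi^{-1}\{(1+\gamma)/2\}$ and $|b|_\Omega=(b^{\rm T}\Omega b)^{1/2}$. A *simple zero* is a point $t_0\in[0,T]$ with $\beta(t_0)=0$ and $\beta'(t_0)\ne0$.

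### 2.2. Plug-in bands

Let $p=1$ and consider the rules
$$u=-\ell=z(|B|_\Omega^2+\Delta)^{1/2},\tag{2.4}$$
where $\Delta=\Delta(\Sigma,\Omega)\ge0$ is continuous. The choice $\Delta=0$ gives the form of band used by Şentürk and Nguyen. The law of total variance suggests $\Delta=\Sigma_{00}+\Omega\Sigma_{11}$. The relevant benchmark is instead
$$\Delta_*=\Sigma_{00}+z^2\Omega\Sigma_{11}.$$

**Theorem 1.** *Let $p=1$. As $|b|\to\infty$, the rule* (2.4) *has*
$$\pi(b)=\gamma-\frac{z\phi(z)(\Delta_*-\Delta)}{|b|_\Omega^2}+o(b^{-2}).$$
*Under* (A) *and* (E)*, if $\beta$ has a simple zero $t_0$ and $\Delta<\Delta_*$ at $(\Sigma_{t_0},\Omega_{t_0})$, then $\limsup_n\inf_t\Pi_n(t)<\gamma$. If $\Delta=0$, then also $\Pi_n(t_0)\to P(|e_0|\le z|e_1|_\Omega)$, evaluated at $(\Sigma_{t_0},\Omega_{t_0})$.*

The expansion is of the type introduced by Cox (1975). Here the deficit persists, because $|\beta(t)|/r_n$ passes through every fixed value near $t_0$. The total variance correction fails whenever $z>1$, that is, at every level above about 68.3%.

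### 2.3. Proposed band

We put the estimation error and the subject's unobserved deviation in a single ellipsoid,
$$\mathcal E=\{(d,y):d^{\rm T}\Sigma^{-1}d+y^{\rm T}\Omega^{-1}y\le z^2\},\qquad d=(d_0,d_1)\in\mathbb R^{1+p},\quad y\in\mathbb R^p,$$
and take
$$\ell(B)=\min_{\mathcal E}\{d_0+(B+d_1)^{\rm T}y\},\qquad u(B)=\max_{\mathcal E}\{d_0+(B+d_1)^{\rm T}y\}.\tag{2.5}$$
Each endpoint is the optimum of a quadratic function on an ellipsoid, and no tuning parameter is involved.

**Remark 1.** Restricting (2.5) to $d=0$ gives the plug-in limits $\pm z|B|_\Omega$. The remaining terms are bounded on $\mathcal E$, independently of $B$. The proposed band therefore contains the plug-in band and exceeds it by $O_p(r_n)$.

**Remark 2.** The ellipsoid has dimension $2p+1$, so its own probability is less than $\gamma$ and tends to zero as $p$ grows. Validity does not follow by projecting a joint confidence set.

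### 2.4. Uniform validity and length

**Theorem 2.** *For all $p$, $b$, $\Sigma$, and $\Omega$, the rule* (2.5) *misses on each side with probability at most $(1-\gamma)/2$ in the limiting problem. Under* (A) *and* (E)*, whatever the zero set of $\beta$, its band satisfies*
$$\liminf_{n\to\infty}\inf_{t\in[0,T]}\Pi_n(t)\ge\gamma.$$

If $(m,b)$ were known, the shortest interval would have length $2z|b|_\Omega$. The next result gives the cost of not knowing them.

**Theorem 3.** *Consider the limiting problem with $p=1$. As $|b|\to\infty$, the expected length of* (2.5) *is*
$$2z|b|_\Omega+\frac{z\Delta_*+o(1)}{|b|_\Omega}.$$
*Every possibly randomized interval $[L,U]$ based on $(M,B)$, with coverage at least $\gamma$ for all $(m,b)$, satisfies*
$$\limsup_{b\to\infty}\ \sup_m\ |b|_\Omega\{E_{m,b}(U-L)-2z|b|_\Omega\}\ge z\Delta_*.$$

## 3. Exact Calibration

Theorem 2 removes undercoverage but allows overcoverage near a zero. We now ask whether the coverage curve can be made asymptotically flat.

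Call a random pair $(L,U)$ *light-tailed* if $E\exp\{c(|L|+|U|)\}<\infty$ for every $c>0$. Call a rule light-tailed if $(\ell(e_1),u(e_1))$ is light-tailed for every $(\Sigma,\Omega)$. This includes every nonrandomized rule with endpoints of order $o(|B|^2)$, and in particular (2.4) and (2.5).

**Theorem 4.** (a) *For a light-tailed rule and any $b_0\ne0$, the set $\{\lambda>0:\pi(\lambda b_0)=\gamma\}$ has no accumulation point in $(0,\infty)$. Under* (A) *and* (E)*, if $\beta$ has a simple zero, the band of every light-tailed rule satisfies*
$$\liminf_{n\to\infty}\sup_{t\in[0,T]}|\Pi_n(t)-\gamma|>0.$$

(b) *Let $p=1$, assume* (A1) *and* (A2)*, and let the response errors be $N(0,\sigma^2)$ with $\sigma>0$. Fix $t$, a smooth compactly supported $H$ with $H(0)=1$, and a bounded sequence $h=h_n$ with $nh\to\infty$. Put $r_n=(nh)^{-1/2}$ and consider the models*
$$Y(s)=\lambda r_nH\{(s-t)/h\}X(s),$$
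*in which only $\lambda$ is unknown. Let $[L_n,U_n]$ be any intervals computed from the data. Suppose that, under $\lambda=0$, a subsequence of $(L_n,U_n)/r_n$ has a light-tailed limit in distribution. Then the set of $\lambda>0$ for which $P_\lambda\{\tau(t)\in[L_n,U_n]\}\to\gamma$ has no accumulation point in $(0,\infty)$.*

Part (b) places no restriction on how the data are used. With $h$ fixed and $H$ equal to one on the relevant range, it concerns a constant slope and the rate $n^{-1/2}$. The obstruction is therefore not caused by smoothing bias.

The tail condition cannot be weakened from all exponential moments to some exponential moment. Write $\rho^2=\Sigma_{00}+{\rm tr}(\Omega\Sigma_{11})$.

**Theorem 5.** *For every $p$, $\gamma$, and $k>z$, there is a randomized rule with $\pi(b)=\gamma$ for all $b$, $\Sigma$, and $\Omega$. For a constant $C=C(p,\gamma,k)$, every fixed $B$, and all $x\ge0$, it satisfies*
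$$P\{\max(|\ell|,|u|)>k|B|_\Omega+\rho x\}\le Ce^{-x/4}.\tag{3.1}$$
*Under* (A) *and* (E)*, whatever the zero set of $\beta$, its band satisfies*
$$\sup_{t\in[0,T]}|\Pi_n(t)-\gamma|\to0.$$

The width of this band is at most $k/z$ times the plug-in width plus $O_p(r_n)$, and $k/z$ can be arbitrarily close to one.

## 4. Application to a Sparse Design

The first simulation of Şentürk and Nguyen (2011) has $p=q=1$ and $\beta(t)=\sin(\pi t/10)$ on $[0,10]$. Both endpoints are simple zeros. The limiting prediction variance vanishes there, so the positivity assumed in their Theorem 3 fails.

We compute the limiting coverage of the plug-in band at these points with the estimators of Appendix A.1, taking the functional error to be independent of the predictors. At either endpoint,
$${\rm var}\{X(t)\}=0.4,\qquad {\rm cov}\{X(t),Z\}=0,\qquad {\rm var}(Z)=1,\qquad {\rm var}(\varepsilon)=0.2.$$
In the coordinates $(1,X(t)-EX(t),Z)$, the matrix $S_t$ of Proposition 1 is proportional to ${\rm diag}(1,0.6/0.4^2,1)$. Up to a common scale, we therefore have $e_1\sim N(0,3.75)$ and
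$$e_0=e'+\{\tilde x_t-EX(t)\}e_1,$$
where $e'\sim N(0,1+Z^{*2})$ is independent of $e_1$.

Given $e_1$, the probability that $|e_0|\le z|e_1|_\Omega$ is largest when $\tilde x_t=EX(t)$ and $Z^*=0$. Also $\Omega_t\le0.4$. For $\gamma=0.95$, Theorem 1 gives
$$\lim_n\Pi_n(t)\le\frac2\pi\arctan\big(z\sqrt{1.5}\big)<0.75,\qquad t\in\{0,10\},$$
for every new subject.

Thus a nominal 95% band has limiting coverage below 75%, although these estimators have no boundary bias at the scale $r_n$. Boundary smoothing may also contribute to the finite-sample effect that Şentürk and Nguyen report, but the zeros alone suffice to produce undercoverage.

## 5. Discussion

For applications we suggest (2.5), which needs only the covariance matrix of the coefficient estimates in addition to the ingredients of the plug-in band. The rule of Theorem 5 shows that Theorem 4 is sharp. We do not recommend it in practice, since it is randomized and collapses to a point with positive probability.

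Our results concern pointwise coverage, uniformly in time, rather than simultaneous coverage of the whole curve. Condition (E) requires negligible smoothing bias. We verify it for the estimators below, but not for the two-dimensional smoother of Şentürk and Nguyen. Theorem 4 does not cover bands whose width at a zero is of larger order than $r_n$. We have not determined the best exponential rate in (3.1) or the optimal second-order length for $p>1$, and we have not studied finite-sample performance.

## Appendix

### A.1. Details of the procedures

**Estimators.** We use an uncentered covariance representation with the classical correction for attenuation (Fuller (1987)). Let $W_{ij}=(1,X_{ij}^{\rm T},Z_i^{\rm T})^{\rm T}$, and let $\mathcal D$ be the covariance matrix of $W_{ij}-W_i(T_{ij})$. Following the close-pair idea of Lin and Wang (2022), let $\hat{\mathcal D}$ be the average of $(W_{ij}-W_{il})^{\otimes2}/2$ over all within-subject pairs $j\ne l$ with $|T_{ij}-T_{il}|\le n^{-1/5}$. Here $v^{\otimes2}=vv^{\rm T}$.

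Take $K(x)=(4-6x)1(0\le x\le1)$, so that $\int K=1$ and $\int xK=0$. Let $K_{ij}=h^{-1}K\{(T_{ij}-t)/h\}$ for $t\le T/2$, and reflect the kernel for $t>T/2$. This treats boundary and interior points alike. Define
$$\hat{\mathcal A}_t=\frac1n\sum_{i,j}K_{ij}(W_{ij}^{\otimes2}-\hat{\mathcal D}),\qquad \hat\theta(t)=\hat{\mathcal A}_t^{-1}\frac1n\sum_{i,j}K_{ij}W_{ij}Y_{ij}.$$
With $\Gamma_{ij}(\vartheta,\mathcal D)=W_{ij}(Y_{ij}-W_{ij}^{\rm T}\vartheta)+\mathcal D\vartheta$, put
$$\hat S_t=\hat{\mathcal A}_t^{-1}\Big\{\frac hn\sum_{i,j}K_{ij}^2\,\Gamma_{ij}(\hat\theta(t),\hat{\mathcal D})^{\otimes2}\Big\}\hat{\mathcal A}_t^{-1}.$$

Estimate $EW(s)$ and $E\{W(s)W(t)^{\rm T}\}$ by averaging $W_{ij}$ and $W_{ij}W_{il}^{\rm T}$, $j\ne l$, over visits within $n^{-1/4}$ of the respective arguments. Substituting these estimates and $\hat{\mathcal D}$ in the Gaussian conditioning formulas gives $\hat x_t$ and $\hat\Omega_t$. If an estimate is undefined, or $\hat\Sigma_t$ or $\hat\Omega_t$ is not positive definite, the band may be defined arbitrarily.

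**The exact rule.** Fix $k>z$. Since $\gamma<2\Phi(k)-1$, there is an affine function $f(\zeta)=f_0-f_1\zeta$ with
$$0<f(k)<f(0)<1,\qquad 2\int_0^kf\phi=\gamma.$$
The function $g(\zeta)=\phi(\zeta)^{-1}\int_\zeta^kf\phi$ satisfies
$$g(0)=\gamma\sqrt{\pi/2},\qquad g(k)=0,\qquad g'(k)=-f(k),\qquad g''-\zeta g'-g=f_1.\tag{6.1}$$
Hence $a(\zeta)=g(\zeta)/(k-\zeta)$ is smooth and positive on $[0,k]$, with $a(k)=f(k)$. Extend it to a smooth positive function on $[0,\infty)$ that is constant beyond $k+1$.

Let $\kappa\ge1$ be a large constant, chosen in the proof of Theorem 5. For $y\in\mathbb R^p$ and $x\ge0$, put $s=(\kappa^2+|y|^2)^{1/2}$ and $\mathcal L(\delta)=\log(1+e^\delta)$. Define
$$J_r(y)=(1-r^2)^{-p/2}\exp\Big\{-\frac{\kappa^2r^2}2-\frac{r^2|y|^2}{2(1-r^2)}\Big\},\qquad A(y)=\int_0^{1/2}J_r(y)\,dr,$$
$$G_0(y,x)=\frac{a(x/s)\mathcal L(ks-x)}{s^2},\qquad \chi(y)=\frac{\gamma A(y)}{G_0(y,0)},\qquad G=\chi G_0.$$
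Write $\nabla$ and $\nabla^2$ for the gradient and Laplacian in $y$, and let
$$\mathcal V=\kappa^2+\sum_{j=1}^p(y_j-\partial_{y_j})^2=s^2-2y^{\rm T}\nabla-p+\nabla^2.$$
The survival function of the random radius will be
$$\psi(y,x)=\gamma e^{-x/2}J_{1/2}(y)+xG(y,x)-\mathcal V\partial_xG(y,x).\tag{6.2}$$

Let $\Sigma'$ be the covariance matrix of $(e_0,\Omega^{1/2}e_1)$. Its trace is $\rho^2$, so $\rho^2{\rm diag}(\kappa^2,I_p)-\Sigma'$ is nonnegative definite. Take independent $\upsilon'\sim N(0,I_{p+1})$ and $\upsilon''$ uniform on $(0,1)$, and set
$$(\eta_0,\eta_1)=\{\rho^2{\rm diag}(\kappa^2,I_p)-\Sigma'\}^{1/2}\upsilon',\qquad Q=\frac{\Omega^{1/2}B+\eta_1}{\rho}.$$
The rule is
$$[\ell,u]=[\eta_0-\rho\mathcal R,\ \eta_0+\rho\mathcal R],\qquad \mathcal R=\inf\{x\ge0:\psi(Q,x)\le\upsilon''\}.\tag{6.3}$$

### A.2. Assumptions and proofs

Assumptions (A) consist of model (2.1) and the following.

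**(A1)** Subjects are i.i.d. The visit count $N$ is bounded, with $P(N\ge2)>0$. Visit times are i.i.d. with a positive $C^2$ density $f_T$ on $[0,T]$. Each error sequence is i.i.d. with mean zero. The count, the times, the two error sequences, and $(X,Y,Z)$ are mutually independent.

**(A2)** The predictors $(X,Z)$ are jointly Gaussian, with $C^2$ mean and covariance functions. The covariance matrix of $(X(t),Z)$ is nonsingular for every $t$. The errors $\varepsilon_{ij}$ are Gaussian with a nonsingular covariance matrix.

**(A3)** The function $\theta$ is $C^2$, and $t\mapsto Y(t)$ is continuous in $L^8$. The errors $\epsilon_{ij}$ have positive variance and a finite eighth moment.

These assumptions make $\tilde x_t$ and $\Omega_t$ continuous. To see that $\Omega_t$ is positive definite, suppose that $c^{\rm T}X^*(t)$ is an affine function of the subject's observations. The independent errors force the coefficients of the noisy measurements to vanish, and (A2) then forces $c=0$.

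**Proposition 1.** *Under* (A)*, if $nh\to\infty$ and $nh^5\to0$, the estimators of Appendix A.1 satisfy* (E) *with $r_n=(nh)^{-1/2}$ and*
$$S_t=\frac{\int K^2}{E(N)f_T(t)}\,\mathcal A_t^{-1}\mathcal C_t\mathcal A_t^{-1},$$
*where $\mathcal A_t=E\{W(t)^{\otimes2}\}$ and $\mathcal C_t=E\{\Gamma_{ij}(\theta(t),\mathcal D)^{\otimes2}\mid T_{ij}=t\}$.*

**Proof.** The estimator $\hat{\mathcal D}$ averages of order $n^{4/5}$ pairs, with boundedly many from each subject. Since $E|W(s)-W(t)|^2\le C|s-t|^2$, we get $\hat{\mathcal D}-\mathcal D=O_p(n^{-2/5})=o_p(r_n)$. Along $t_n\to t$, Chebyshev's inequality gives $\hat{\mathcal A}_{t_n}\to E(N)f_T(t)\mathcal A_t$ in probability. Thus
$$\hat\theta(t_n)-\theta(t_n)=\hat{\mathcal A}_{t_n}^{-1}\frac1n\sum_{i,j}K_{ij}\Gamma_{ij}(\theta(t_n),\mathcal D)+o_p(r_n).$$

Given $T_{ij}=s$, the mean of $\Gamma_{ij}$ here is $\mathcal A_s\{\theta(s)-\theta(t_n)\}$. The kernel average therefore has mean $O(h^2)=o(r_n)$. Distinct visits contribute $O(n^{-1})$ to its covariance matrix, which is consequently
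$$r_n^2\Big\{E(N)f_T(t)\,\mathcal C_t\int K^2+o(1)\Big\}.$$
The fourth-moment Lyapunov ratio is $O\{(nh)^{-1}\}$, which proves asymptotic normality. The matrix $\mathcal C_t$ is continuous and dominates ${\rm var}(\epsilon)\mathcal A_t$, so it is positive definite.

Chebyshev's inequality also gives consistency of the remaining local averages along convergent sequences of arguments. Continuous mapping then gives consistency of $\hat S$, $\hat x$, and $\hat\Omega$. ∎

**Lemma 1.** *Assume* (A) *and* (E)*, and let $t_n\to t$.*

(i) *If $\beta(t_n)/r_n\to b$, then $\Pi_n(t_n)\to\pi(b)$, evaluated at $(\Sigma_t,\Omega_t)$.*

(ii) *Suppose that $u/|B|_\Omega$ and $-\ell/|B|_\Omega$ tend to $\Lambda(\upsilon)$ whenever $|B|\to\infty$ and $(\Sigma,\Omega)$ tends to a positive definite pair. If $|\beta(t_n)|/r_n\to\infty$, then $\Pi_n(t_n)\to E\{2\Phi(\Lambda)-1\}$.*

**Proof.** At $t_n$ we have
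$$\hat m-m=(\hat\theta-\theta)^{\rm T}\hat w+\beta^{\rm T}(\hat x-\tilde x),$$
and the last term is $o_p(|\beta|)$. In case (i), $(\hat m-m,\hat\beta,\tau-m)/r_n$ therefore converges in law to $(e_0,b+e_1,b^{\rm T}\xi)$. Equality in either inequality of (2.3) has probability zero, because $e_0$ has a density given $(e_1,\xi,\upsilon)$. Continuous mapping proves (i).

In case (ii), put $\sigma_n=|\beta(t_n)|_{\Omega_{t_n}}$. Then $(\hat m-m)/\sigma_n\to0$ and $|\hat\beta|_{\hat\Omega}/\sigma_n\to1$ in probability. The variable $(\tau-m)/\sigma_n$ is standard normal and independent of the band, and (ii) follows. ∎

Every sequence in $[0,T]$ has a subsequence of one of these two types. At a simple zero $t_0$, the points $t_0\pm\lambda r_n$, with a fixed sign that keeps them in $[0,T]$, realize every limit $b=\pm\lambda\beta'(t_0)$ with $\lambda>0$.

**Proof of Theorem 1.** Rescale so that $\Omega=1$, and put $c=z\{(b+e_1)^2+\Delta\}^{1/2}$. Then
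$$\pi(b)=E\Big\{\Phi\Big(\frac{c+e_0}{|b|}\Big)+\Phi\Big(\frac{c-e_0}{|b|}\Big)\Big\}-1.$$
Outside the exponentially unlikely event $|e_1|>|b|/2$,
$$\frac{c\pm e_0}{|b|}=z+\frac{ze_1}b\pm\frac{e_0}{|b|}+\frac{z\Delta}{2b^2}+O\Big(\frac{1+|e_1|}{|b|^3}\Big).$$
Insert this in $\Phi(z+\delta)=\Phi(z)+\phi(z)(\delta-z\delta^2/2)+O(|\delta|^3)$ and take expectations. The terms in $e_0e_1$ cancel, which gives the expansion. The other claims follow from Lemma 1(i), applied with a large fixed $|b|$ and with $b=0$. ∎

**Proof of Theorem 2.** The function $u$ in (2.5) is a maximum of affine functions of $B$, so it is convex. The event of a miss above the interval,
$$\mathcal K=\{(e,\xi):b^{\rm T}\xi>e_0+u(b+e_1)\},$$
is therefore an open convex set.

If $(e,\xi)\in\mathcal E$, then $(-e,\xi)\in\mathcal E$. Using the latter point in (2.5) gives $u(b+e_1)\ge-e_0+b^{\rm T}\xi$. Hence $\mathcal K$ and $\mathcal E$ are disjoint.

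In coordinates that make $(e,\xi)$ standard normal, $\mathcal E$ is the ball of radius $z$. By separation, $\mathcal K$ lies in a half-space at distance at least $z$ from the origin. Thus $P(\mathcal K)\le1-\Phi(z)$. This last step is the half-space bound for convex failure sets used in structural reliability (Ditlevsen and Madsen (1996)).

The lower endpoint is concave and is handled in the same way. By Remark 1, Lemma 1(ii) applies with $\Lambda=z$. Uniform validity follows by taking subsequences. ∎

**Proof of Theorem 3.** Again take $\Omega=1$, and put $v(y)={\rm var}(e_0+ye_1)$. Maximizing over $d$ first gives
$$u(B)=\max_{|y|\le z}\big[By+\{(z^2-y^2)v(y)\}^{1/2}\big].$$
As $B\to\infty$, the maximizer tends to $z$. With $y=z-\delta$, the objective becomes $zB-B\delta+\{2zv(z)\delta\}^{1/2}\{1+o(1)\}$ as $\delta\to0$. Maximizing in $\delta$, and treating $\ell$ likewise, yields
$$u(B)=zB+\frac{zv(z)+o(1)}{2B},\qquad -\ell(B)=zB+\frac{zv(-z)+o(1)}{2B}.$$
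Now $v(z)+v(-z)=2\Delta_*$, and the case $B\to-\infty$ is symmetric. Since $u-\ell-2z|B|$ is bounded, taking expectations proves the first claim.

For the lower bound, let $b>0$, $x=(U-m)/b$, and $y=(m-L)/b$. Define
$$\Psi(x,y)=x+y-2z-\frac{\Phi(x)-\Phi(-y)-\gamma}{\phi(z)}=\int_{[-y,x]\,\triangle\,[-z,z]}\Big|1-\frac{\phi(w)}{\phi(z)}\Big|\,dw.$$
The coverage constraint gives $b\{E(U-L)-2zb\}\ge b^2E\Psi$.

The integral shows that $\Psi$ is bounded away from zero outside any neighborhood of $(z,z)$. Near that point, $\Psi=\{z/2+o(1)\}\{(x-z)^2+(y-z)^2\}$. Hence, for any $c<z/2$ and $C>0$, and all $b$ beyond some $b_1$,
$$b^2\Psi\ge c\min\{C,(U-m-zb)^2+(L-m+zb)^2\}.$$
The minimum is a bounded bowl-shaped loss for estimating $(m+zb,m-zb)$.

Give $(m,b)$ a normal prior with covariance $j\Sigma$. By Anderson's lemma (van der Vaart (1998), Lemma 8.5), the posterior mean is a Bayes estimator for this loss. The Bayes risk is
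$$E\min\Big[C,\frac j{j+1}\{(e_0+ze_1)^2+(e_0-ze_1)^2\}\Big],$$
whatever the prior mean. Moving that mean far into the half-plane $b>b_1$ shows that the supremum of the risk on the half-plane is at least this number. Letting $j\to\infty$, $C\to\infty$, and $c\to z/2$ gives the bound $z\Delta_*$. ∎

**Lemma 2.** *Let $(\Theta,L,U)$ have any joint law such that $\Theta\sim N(0,\iota)$ with $\iota\ge0$, $L\le U$, and $(L,U)$ is light-tailed. For fixed $\mu\in\mathbb R$ and $\lambda>0$, put*
$$F(\lambda)=E\Big[e^{\lambda\Theta-\lambda^2\iota/2}\{\Phi(U/\lambda-\mu)-\Phi(L/\lambda-\mu)\}\Big].$$
*Then $\{\lambda>0:F(\lambda)=\gamma\}$ has no accumulation point in $(0,\infty)$.*

**Proof.** The entire function $\zeta\mapsto\Phi(\zeta-\mu)$ is bounded on the sectors $|\arg(\pm\zeta)|\le\pi/8$, as is seen by integrating its derivative along rays. Thus $F$ is holomorphic on $|\arg\lambda|<\pi/8$. If the claim fails, then $F=\gamma$ on all of $(0,\infty)$.

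For $R\ge1$, define $F_R$ by restricting the expectation to the event $\max(|L|,|U|)\le R^2$. This function is holomorphic on $\mathbb C\setminus\{0\}$. Because $L\le U$,
$$F_R(-R)\le0.\tag{6.4}$$

We have $|\Phi(\zeta)|\le Ce^{|\zeta|^2}$ and $E|e^{\lambda\Theta-\lambda^2\iota/2}|=e^{\iota({\rm Im}\,\lambda)^2/2}$. Therefore, for a constant $C_0$ depending only on $(\iota,\mu)$,
$$|F_R(\lambda)-\gamma|\le e^{C_0R^2},\qquad R/2\le|\lambda|\le2R.$$
On the real segment $[R/2,2R]$, the Cauchy–Schwarz inequality and the tail condition give, for every $c>0$,
$$|F_R(\lambda)-\gamma|\le e^{2\iota R^2}P\{\max(|L|,|U|)>R^2\}^{1/2}\le C_ce^{-cR^2}.$$

We now use the two-constants theorem (Ransford (1995), Section 4.3). Let a function be holomorphic on a bounded domain and continuous on its closure. If its modulus is at most $M_2$ everywhere and at most $M_1$ on part of the boundary, then it is at most $M_1^\omega M_2^{1-\omega}$ at an interior point, where $\omega$ is the harmonic measure of that part seen from the point.

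Apply this at $-R$, in the annulus $R/2<|\lambda|<2R$ slit along the positive axis. The harmonic measure $\omega$ of the slit is positive and, by scaling, independent of $R$. Thus
$$|F_R(-R)-\gamma|\le C_c^\omega\exp[\{(1-\omega)C_0-\omega c\}R^2].$$
For large $c$, the right side tends to zero as $R\to\infty$. Since $\gamma>0$, this contradicts (6.4). ∎

**Proof of Theorem 4.** For (a), normalize $|b_0|_\Omega=1$. The likelihood ratio of $N\{(0,\lambda b_0),\Sigma\}$ to $N(0,\Sigma)$ is $\exp(\lambda\Theta-\lambda^2\iota/2)$, with $\Theta=(0,b_0^{\rm T})\Sigma^{-1}e$ and $\iota={\rm var}(\Theta)$. Hence $\pi(\lambda b_0)=F(\lambda)$, with $\mu=0$, $L=e_0+\ell(e_1)$, and $U=e_0+u(e_1)$. Lemma 2 proves the first assertion, and Lemma 1(i) proves the second.

For (b), condition on all visit times and observed predictors. Let $\mathbf x_i$ and $\mathbf O_i$ be the conditional mean and covariance matrix of $(X_i(T_{ij}))_j$, and let $H_i={\rm diag}[H\{(T_{ij}-t)/h\}]$. The response vector $\mathbf Y_i$ has conditional law
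$$N(\lambda r_nH_i\mathbf x_i,\ \sigma^2I+\lambda^2r_n^2H_i\mathbf O_iH_i).$$
Since $P(H_i\ne0)=O(h)$, deleting the second covariance term changes the law of the sample by a Kullback–Leibler divergence of $O(nhr_n^4)=o(1)$. We may therefore delete it.

The log likelihood ratio against $\lambda=0$ is then $\lambda\Theta_n-\lambda^2\iota_n/2$, where
$$\Theta_n=\frac{r_n}{\sigma^2}\sum_i\mathbf x_i^{\rm T}H_i\mathbf Y_i,\qquad \iota_n=\frac{r_n^2}{\sigma^2}\sum_i|H_i\mathbf x_i|^2.$$
Under $\lambda=0$, $\Theta_n$ is conditionally $N(0,\iota_n)$. Moreover, $E\iota_n=O(1)$ and ${\rm var}(\iota_n)=O\{(nh)^{-1}\}$. Along a further subsequence, $\iota_n$ thus tends in probability to a constant $\iota$, and
$$\Big(\Theta_n,\frac{L_n}{r_n\Omega_t^{1/2}},\frac{U_n}{r_n\Omega_t^{1/2}}\Big)\xrightarrow{D}(\Theta,L,U),$$
where the limit satisfies the hypotheses of Lemma 2.

By Le Cam's third lemma (van der Vaart (1998), Theorem 6.6), the limit law under $\lambda$ is this law reweighted by $e^{\lambda\Theta-\lambda^2\iota/2}$. Since $\tau(t)=\lambda r_n(\tilde x_t+\xi)$, the coverage tends along the subsequence to $F(\lambda)$ for every $\lambda>0$, with $\mu=\tilde x_t/\Omega_t^{1/2}$. Lemma 2 completes the proof. ∎

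**Proof of Theorem 5.** We first prove an exact identity for $\psi$, and then show that $\psi(y,\cdot)$ is a survival function.

*Step 1: the identity.* Let $Q\sim N(\nu,I_p)$ and $v=\kappa^2+|\nu|^2$. Gaussian integration by parts gives $E(\mathcal V\varphi)(Q)=vE\varphi(Q)$ for smooth $\varphi$ with polynomially bounded derivatives. Direct integration gives $EJ_r(Q)=e^{-vr^2/2}$. With $\bar G(x)=EG(Q,x)$, it follows that
$$E\psi(Q,x)=\gamma e^{-x/2-v/8}+x\bar G(x)-v\bar G'(x),\qquad \bar G(0)=\gamma\int_0^{1/2}e^{-vr^2/2}\,dr.$$

Let $\phi_v$ be the $N(0,v)$ density. Then $e^{-x/2-v/8}\phi_v(x)=\phi_v(x+v/2)$ and $(x\bar G-v\bar G')\phi_v=-v(\bar G\phi_v)'$. Hence, for every $\nu$,
$$2\int_0^\infty E\psi(Q,x)\phi_v(x)\,dx=2\gamma\{1-\Phi(\sqrt v/2)\}+\gamma\{2\Phi(\sqrt v/2)-1\}=\gamma.\tag{6.5}$$

*Step 2: bounds on $\chi$.* In Steps 2 and 3, all constants and limits are uniform in $\kappa\ge1$ and $y$. We have
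$$J_r(y)=(1-r^2)^{-p/2}\exp\Big\{-\frac{s^2r^2}2-\frac{r^4|y|^2}{2(1-r^2)}\Big\}.$$
Rescaling $r$ by $s$ and using dominated convergence shows that $sA(y)$ is bounded and tends to $\sqrt{\pi/2}$ as $s\to\infty$.

For $r\le1/2$, the first and second $y$-derivatives of $J_r$ are bounded by $Cr^2se^{-s^2r^2/2}$ and $C(r^2+r^4s^2)e^{-s^2r^2/2}$. Those of $A$ are therefore $O(s^{-2})$ and $O(s^{-3})$. By (6.1),
$$\chi=\sqrt{2/\pi}\;sA\;\frac{ks}{\mathcal L(ks)}.$$
Thus $\chi\to1$ as $s\to\infty$, and $\chi$ and its first two derivatives are bounded.

*Step 3: monotonicity.* Put $\zeta=x/s$, $\delta=ks-x$, and $\mathfrak m=e^{-|\delta|}+s^{-1}1(\delta>0)$. Differentiating (6.2) gives
$$-\partial_x\psi=\frac\gamma2e^{-x/2}J_{1/2}+\chi D+(\mathcal V-s^2)(\chi\,\partial_x^2G_0),\tag{6.6}$$
where $D=s^2\partial_x^2G_0-x\partial_xG_0-G_0$. With $a$ evaluated at $\zeta$ and $\mathcal L$ at $\delta$,
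$$D=a\mathcal L''+s^{-1}(\zeta a-2a')\mathcal L'+s^{-2}(a''-\zeta a'-a)\mathcal L.$$

Now $\mathcal L=\delta_++O(e^{-|\delta|})$ and $\mathcal L'=1(\delta>0)+O(e^{-|\delta|})$. For $\zeta<k$, (6.1) gives
$$\zeta a-2a'+(k-\zeta)(a''-\zeta a'-a)=f_1.$$
For $\zeta\ge k$, write $\zeta=k+\delta_-/s$, where $\delta_-=\max(-\delta,0)$. Since $a'$ has compact support, the two cases combine to give
$$D=a\mathcal L''+s^{-1}f_11(\delta>0)+s^{-2}\delta_-a\mathcal L'+O(s^{-1}e^{-|\delta|}).\tag{6.7}$$
Here $f_1>0$, $\inf a>0$, and $\mathcal L''\ge e^{-|\delta|}/4$. Hence $D\ge c\,\mathfrak m$ for some $c>0$, all $x\ge0$, and all large $s$.

To bound the last term of (6.6), note that
$$\partial_x^2G_0=s^{-2}(a\mathcal L''-2s^{-1}a'\mathcal L'+s^{-2}a''\mathcal L).$$
This function and its first two $s$-derivatives are $s^{-2}$ times linear combinations of $s^{-2}\mathcal L$, $s^{-1}\mathcal L'$, and $\mathcal L^{(j)}$ for $2\le j\le4$. The coefficients are bounded, again because $a'$ has compact support. Each listed function is $O(\mathfrak m)$, since $\delta\le ks$.

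The first two $y$-derivatives of $s$ are bounded, and $|y|\le s$. Together with Step 2, this shows that the last term of (6.6) is $O(\mathfrak m/s)$. Thus, for all large $s$ and uniformly in $x\ge0$,
$$-\partial_x\psi=\frac\gamma2e^{-x/2}J_{1/2}+\chi D\{1+O(s^{-1})\}>0.\tag{6.8}$$

For fixed $y$, $\psi(y,x)\to0$ as $x\to\infty$. We may therefore recover $\psi$ by integrating (6.8). Use (6.7), the bound $J_{1/2}\le Ce^{-s^2/8}$, and the facts $\int\mathcal L''=1$ and $a(k)=f(k)$. As $s\to\infty$, we obtain
$$\psi(y,s\zeta)\to\begin{cases}f(k)+f_1(k-\zeta)=f(\zeta),&0\le\zeta<k,\\0,&\zeta>k.\end{cases}\tag{6.9}$$
The same integration gives, for large $s$,
$$\psi(y,ks+x)\le Ce^{-x/2},\qquad x\ge0.\tag{6.10}$$

Since $s\ge\kappa$ and $f(0)<1$, we can now fix $\kappa=\kappa(p,\gamma,k)$ so large that (6.8), (6.10), and $\psi(y,0)<1$ hold for every $y$. Then $\psi(y,\cdot)$ decreases strictly from a value below one to zero. Consequently, $\mathcal R$ in (6.3) is finite and continuous in $Q$, and $P(\mathcal R>x\mid Q)=\psi(Q,x)$ for $x\ge0$. In particular, (6.3) is a rule.

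*Step 4: coverage and width.* In the limiting problem, $(e_0+\eta_0,\Omega^{1/2}e_1+\eta_1)$ has covariance matrix $\rho^2{\rm diag}(\kappa^2,I_p)$. Hence $Q\sim N(\nu,I_p)$ with $\nu=\Omega^{1/2}b/\rho$, and
$$\frac{b^{\rm T}\xi-e_0-\eta_0}{\rho}\sim N(0,\kappa^2+|\nu|^2)$$
independently of $(Q,\upsilon'')$. The interval covers when the absolute value of this variable is at most $\mathcal R$. By (6.5), $\pi(b)=\gamma$.

Next, with $s$ evaluated at $Q$,
$$\max(|\ell|,|u|)\le k|B|_\Omega+k\rho\kappa+|\eta_0|+k|\eta_1|+\rho(\mathcal R-ks)_+.$$
The coordinates of $\eta/\rho$ are centered normal with variances at most $\kappa^2$. Together with (6.10), this proves (3.1).

Finally, (6.9) shows that Lemma 1(ii) applies with
$$\Lambda=\inf\{\zeta\ge0:f(\zeta)1(\zeta<k)\le\upsilon''\}.$$
For this variable, $E\{2\Phi(\Lambda)-1\}=2\int_0^kf\phi=\gamma$. Both cases of Lemma 1 thus give the limit $\gamma$, and uniform convergence follows by taking subsequences. ∎
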